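# Merging in Order is Superpolynomially Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of $K$ merges can be applied in order (*bottom-up* tokenisation), or used only to define a vocabulary with which strings are segmented optimally (*hybrid* tokenisation). We prove that, in the worst case, $2^{\Theta(\sqrt{K\log K})}$ bottom-up merges are necessary and sufficient to match the compression of a $K$-merge hybrid tokeniser. Polynomially many suffice when no subword contains a long repetition.

## 1 Introduction

Many tokenisers, including those found by byte pair encoding (BPE; Gage, 1994; Sennrich et al., 2016), are stored as a list of merges. This list does two jobs. It builds a vocabulary, and it prescribes how to use it: apply each merge in turn, wherever it fits. One can keep the vocabulary and drop the prescription, encoding each string with as few subwords as possible (Schmidt et al., 2024). Whittington et al. (2025) call these options **bottom-up** and **hybrid** tokenisation. They observe that a single reduction proves both NP-hard, as its analysis does not depend on the order of the merges.

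What, then, does merging in order cost? Specifically, how many merges does a bottom-up tokeniser need to compress as well as a hybrid tokeniser with $K$ merges? Known results suggest a small price. Kozma and Voderholzer (2026) show that skipping some occurrences of a merge can help, but that this changes the number of symbols *saved* by at most a constant factor.

We show that the price of matching the number of symbols *remaining* is $2^{\Theta(\sqrt{K\log K})}$ merges, and we determine the constant in the exponent to within a factor of $\sqrt2$. The lower bound is unconditional. It holds over a one-letter alphabet, for a bottom-up tokeniser that is chosen optimally for the dataset and is allowed an output longer by any constant factor. The upper bound holds over every alphabet, and for all strings simultaneously.

We also identify the cause of this blow-up. If no subword contains $E$ consecutive copies of a string, the worst-case price is $2^{\Theta(\log K+\sqrt{\log K\log E})}$. Finally, we show that compressing a string of length $n$ to one symbol can take $\Omega(\log n/\log\log n)$ times more merges than its smallest grammar has rules.

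## 2 How Should Two Kinds of Tokeniser be Compared?

Most theoretical work on tokenisation asks how hard it is to *find* a good tokeniser within a class. This is NP-hard (Whittington et al., 2025; Kozma and Voderholzer, 2026), also over small alphabets (Kastreva et al., 2026a). The compressed length is hard to approximate even within nearly linear factors (Baliga et al., 2026; Ion et al., 2026; Kastreva et al., 2026b).

These results do not say whether a class *contains* a good tokeniser. Neither do lower bounds for particular algorithms such as BPE. To separate the class from the search, we fix a tokeniser of one kind and ask for the smallest tokeniser of the other kind which is never worse. One direction is free, since optimal segmentation is never longer than the bottom-up one. We study the other direction, for which, to our knowledge, no superlinear lower bound was known.

## 3 Defining Tokenisers and Simulation

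Let $\mathbf c\in\Sigma^*$ be a character-string. A tokeniser splits it into non-empty **subwords**. We number the positions between characters $0,\dots,|\mathbf c|$, and call a position a **cut** if a subword starts or ends there. Logarithms are in base two.

### 3.1 Bottom-up and Hybrid Tokenisers

A **merge** is a pair $\langle x,y\rangle$ of non-empty strings. Applying it scans a subword-string from left to right and replaces each adjacent pair $x,y$ with its **product** $xy$. For a merge sequence $\mathbf m$, the bottom-up tokenisation $\mathrm{tok}_\uparrow[\mathbf m](\mathbf c)$ starts from the characters of $\mathbf c$ and applies the merges in order. Merges only ever delete cuts.

A **$K$-merge vocabulary** $\mathcal S$ consists of $\Sigma$ and the products of at most $K$ merges, each of which joins characters or earlier products. (Without this last condition, every set of $K$ strings would qualify.) The hybrid tokenisation $\mathrm{tok}_\diamond[\mathcal S](\mathbf c)$ is a shortest segmentation of $\mathbf c$ into subwords of $\mathcal S$.

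For example, take the merges $\langle a,a\rangle,\langle aa,a\rangle$ and the string $a^6$. The bottom-up tokeniser returns $\langle aa,aa,aa\rangle$, while the hybrid one returns $\langle aaa,aaa\rangle$.

### 3.2 Simulation

**Definition 1.** Let $\beta\ge1$. A merge sequence $\mathbf m$ **$\beta$-simulates** $\mathcal S$ if
$$|\mathrm{tok}_\uparrow[\mathbf m](\mathbf c)|\le\beta\,|\mathrm{tok}_\diamond[\mathcal S](\mathbf c)|\qquad\text{for all }\mathbf c\in\Sigma^*.$$
We write $\mathrm{Sim}_\beta(K)$ for the least $M$ such that every $K$-merge vocabulary, over every alphabet, is $\beta$-simulated by some sequence of at most $M$ merges.

The sequence $\mathbf m$ need not be related to the merges that built $\mathcal S$. We can now state our main result.

**Theorem 1.** *For every fixed $\beta\ge1$, as $K\to\infty$,*
$$\Big(\tfrac12-o(1)\Big)\sqrt{\frac{K\log K}{\beta}}\;\le\;\log\mathrm{Sim}_\beta(K)\;\le\;\Big(\tfrac1{\sqrt2}+o(1)\Big)\sqrt{\frac{K\log K}{\beta}}.$$

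*Proof.* The lower bound is Lemma 5, in §5. The upper bound is Lemma 7, in §6. ∎

## 4 Addition Chains

Over the alphabet $\{a\}$, a subword is determined by its length, and a merge adds two lengths. A $K$-merge vocabulary is thus an **addition chain**: a list which starts at 1 and is extended at most $K$ times by a sum of two earlier, possibly equal, entries. Kastreva et al. (2026a) use this correspondence to prove a hardness result.

We need two classical facts about positive integers $\theta<2^{\lambda+1}$. The binary method reaches any such $\theta$ in at most $2\lambda$ additions. Brauer's (1939) method reaches it in at most $(1+o(1))\lambda$ additions, as $\lambda\to\infty$.

## 5 Simulation Needs Many Merges

A hybrid tokeniser can count in multiples of any number $\theta$, once it has paid for a chain reaching $\theta$. We show that a bottom-up tokeniser is tied to powers of two. It must therefore store pieces of the binary expansions of the lengths it compresses well.

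### 5.1 Bottom-up Tokenisers Count in Binary

**Lemma 1.** *Apply any $M\ge1$ merges to $a^n$, and let $u\ge0$ be an integer. Every resulting subword of length at least $M2^u$ starts at a multiple of $2^u$.*

*Proof.* We claim that after $t$ merges there are $j,q\ge0$ such that:

1. the first $q$ subwords, called the **head**, have length $2^j$;
2. $n-q2^j\le t2^j$;
3. every cut $p\ge q2^j$ is a multiple of some $2^i$ with $n-p\le t2^i$.

Initially, take $j=0$ and $q=n$. If the next merge is $\langle a^{2^j},a^{2^j}\rangle$, it pairs up the head from the left, and we replace $(j,q)$ with $(j+1,\lfloor q/2\rfloor)$. Any other merge affects at most the last subword of the head, and we replace $q$ with $\max(q-1,0)$.

In both cases, the end of the head moves left by $0$ or $2^j$. The new end is thus a multiple of $2^j$ within distance $(t+1)2^j$ of $n$. It is also the only cut which can newly fall under condition 3. This proves the claim.

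Now take a final subword of length at least $M2^u$, starting at $p$. If it is in the head, then $2^j\ge2^u$ and $2^j$ divides $p$. Otherwise, $M2^u\le n-p\le M2^i$ for some $2^i$ dividing $p$. ∎

Fix a sequence of $M\ge1$ merges and an integer $w$ with $M<2^w$. Let $T$ contain 1 and the lengths of all products, so $|T|\le M+1$. We call an integer $u\ge w$ a **hit** for $n$ if
$$(n-\tau)\bmod 2^u<2^{u-w}\quad\text{for some }\tau\in T.\tag{1}$$
In words, some subword's length matches, up to a carry, the $w$ binary digits of $n$ just below position $u$.

**Lemma 2.** *If $a^n$ is tokenised into $k$ subwords, then all but at most $2wk$ integers $u\in[w,\log n]$ are hits for $n$.*

*Proof.* Let $0=p_0<\dots<p_k=n$ be the cuts, and put $x_i=n-p_i$. Discard every $u$ with $2^{u-w}\le x_i<2^{u+w}$ for some $i<k$. This discards at most $2wk$ values.

For any remaining $u$, let $i\ge1$ be the first index with $x_i<2^{u-w}$. Then $x_{i-1}\ge2^{u+w}$, so the $i$-th subword has length
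$$\tau=x_{i-1}-x_i\ge(2^w-1)2^u\ge M2^u.$$
By Lemma 1, $2^u$ divides $p_{i-1}$. Since $n-\tau=p_{i-1}+x_i$, Eq. (1) holds. ∎

### 5.2 A Vocabulary Which is Hard to Simulate

We now build many numbers which are cheap for a hybrid tokeniser, but whose binary digits rarely agree.

**Construction 1.** Take positive integers $b,d,\lambda,r$ and integers $\theta_1,\dots,\theta_b\in[2^\lambda,2^{\lambda+1})$. The vocabulary $\mathcal S$ follows a shortest addition chain to each $\theta_i$, and then doubles it $d-1$ times. For every $r$-element set $I\subseteq\{1,\dots,b\}\times\{0,\dots,d-1\}$, the dataset $\mathcal D$, a multiset, contains the string $a^{n_I}$ with
$$n_I=\sum_{(i,j)\in I}\theta_i2^j .$$

This dataset has $\binom{bd}{r}$ strings, and the hybrid tokeniser uses at most $r$ subwords on each. We say that $n$ and $n'$ **$(u,w)$-collide** if $n-n'\equiv e\pmod{2^u}$ for some $|e|<2^{u-w}$. The next lemma follows the usual analysis of multiplicative hashing (cf. Dietzfelbinger et al., 1997).

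**Lemma 3.** *Choose the $\theta_i$ independently and uniformly. If $I\ne I'$ and $d+w\le u\le\lambda$, then $n_I$ and $n_{I'}$ $(u,w)$-collide with probability at most $2^{1-w}$.*

*Proof.* We have $n_I-n_{I'}=\sum_i\theta_i\Delta_i$, where $0<|\Delta_i|<2^d$ for some $i$. Let $2^v$ be the largest power of two dividing this $\Delta_i$, so $v<u-w$. Given the other $\theta$'s, the difference is uniform modulo $2^u$ over the $2^{u-v}$ elements of one residue class modulo $2^v$. At most $2\cdot2^{u-w-v}$ of these give a collision. ∎

**Lemma 4.** *Suppose $\binom{bd}{r}\ge2^w$ and $\lambda>d+w$. For some choice of the $\theta_i$, every sequence of $M<2^w$ merges uses, on average over $\mathcal D$, at least*
$$\Big(1-\sqrt{3(M+1)/2^w}\Big)\,\frac{\lambda-d-w}{2w}$$
*subwords per string.*

*Proof.* The case $M=0$ is immediate, so let $M\ge1$. Let $U=\{d+w+1,\dots,\lambda\}$. For $u\in U$, let $C_u$ be the fraction of ordered pairs $(I,I')$ whose numbers $(u,w)$-collide. By Lemma 3, the expectation of $C_u$ is at most $1/|\mathcal D|+2^{1-w}\le3\cdot2^{-w}$. Fix the $\theta_i$ so that the average of $C_u$ over $U$ is at most $3\cdot2^{-w}$. This choice does not depend on any merge sequence.

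Now take a merge sequence, and let $f_u$ be the fraction of sets $I$ for which $u$ is a hit for $n_I$. Assign to each such $I$ a witness $\tau$ for Eq. (1). Numbers with the same witness collide, so the Cauchy–Schwarz inequality gives $C_u\ge f_u^2/(M+1)$.

By concavity of the square root, the average of $f_u$ over $U$ is at most $\sqrt{3(M+1)/2^w}$. By Lemma 2, the average number of subwords is at least $\sum_{u\in U}(1-f_u)/(2w)$. ∎

**Lemma 5.** *For fixed $\beta\ge1$, $\log\mathrm{Sim}_\beta(K)\ge(\frac12-o(1))\sqrt{K\log K/\beta}$.*

*Proof.* Fix $0<\varepsilon<\frac12$, and set $b=1$,
$$\lambda=\lfloor(1-\varepsilon)K\rfloor,\quad d=\Big\lfloor\frac K{\log K}\Big\rfloor,\quad w=\Big\lfloor\big(\tfrac12-\varepsilon\big)\sqrt{K\log K/\beta}\Big\rfloor,\quad r=\Big\lceil\frac{(2+\varepsilon)w}{\log K}\Big\rceil.$$
For large $K$, Brauer's bound shows that $\mathcal S$ is a $K$-merge vocabulary. Further,
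$$\log\tbinom dr\ge r\log(d/r)=\big(\tfrac12-o(1)\big)r\log K\ge w.$$
By Lemma 4, any $M\le2^w/K$ merges leave at least $(1-\varepsilon-o(1))K/(2w)$ subwords per string on average. The ratio of this number to $\beta r$ tends to
$$\frac{1-\varepsilon}{(1+\varepsilon/2)(1-2\varepsilon)^2}>1.$$
So $\mathrm{Sim}_\beta(K)>2^w/K$ for large $K$. Letting $\varepsilon\to0$ gives the claim. ∎

This proof bounds the *total* length of a finite dataset. It therefore also separates the hybrid and bottom-up optimisation problems, in which a tokeniser is only evaluated on its training data.

## 6 Building a Simulating Tokeniser

The lower bound suggests how to handle a long repetition. If the hybrid tokeniser covers it with at most $r$ subwords, its length is one of about $\binom{K+r}{r}$ numbers, and we can store them all. Otherwise, we may spend $r$ subwords on it ourselves, and write its length in base $2^w$. The difficulty is to do this over any alphabet, where repetitions can have long periods, can be nested, and can begin inside a subword.

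### 6.1 A General Upper Bound

We call a vocabulary **$E$-power-free** if none of its subwords contains $x^E$ for a non-empty string $x$. Subwords of a $K$-merge vocabulary have length at most $2^K$, so such a vocabulary is always $(2^K+1)$-power-free.

We may assume $|\Sigma|\le2K$. Indeed, a character used by none of the $K$ merges will be left alone by both tokenisers, and so splits the input into independent parts.

**Lemma 6.** *Let $\mathcal S$ be an $E$-power-free $K$-merge vocabulary, with $K\ge2$, $|\Sigma|\le2K$ and $2\le E\le2^K+1$. Let $s,r,w$ be positive integers with $s$ dividing $r$, and put $\lambda=\lceil\log(sE)\rceil$ and $D=\lceil\lambda/w\rceil$. There is a sequence $\mathbf m$ of at most*
$$r\,K^{O(s)}\Big(2^w+\tbinom{K+1+r}{r}\Big)$$
*merges such that, for every $\mathbf c\in\Sigma^*$,*
$$|\mathrm{tok}_\uparrow[\mathbf m](\mathbf c)|\le\max\Big\{1,\ \Big(\frac Dr+\frac7s\Big)\,|\mathrm{tok}_\diamond[\mathcal S](\mathbf c)|\Big\}.$$

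*Proof sketch.* The full proof is in App. A. We group the hybrid tokenisation into chunks of $s$ subwords. We then compress all possible chunks at once, adapting Jeż's (2015) recompression, which alternates between replacing blocks of equal symbols and replacing pairs.

Merges cannot afford to turn every block into one symbol. We do so only for a stored list of lengths, and write other blocks with $D$ digits in base $2^w$. We show that each maximal unlisted block can be charged to $r/s$ chunk boundaries of its own. Outside these blocks, a chunk can be cut only at a few positions, which do not depend on its context. A last group of merges removes almost all such cuts. ∎

**Lemma 7.** *For fixed $\beta\ge1$, $\log\mathrm{Sim}_\beta(K)\le(\frac1{\sqrt2}+o(1))\sqrt{K\log K/\beta}$.*

*Proof.* Fix $0<\varepsilon<1$. Apply Lemma 6 with $E=2^K+1$, $s=\lceil7/\varepsilon\rceil$ and $w=\lceil\sqrt{K\log K/(2\beta)}\rceil$. Let $r$ be the least multiple of $s$ with $r\ge D/(\beta-\varepsilon)$. Then $D/r+7/s\le\beta$, so $\mathbf m$ $\beta$-simulates $\mathcal S$.

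Since $D=(1+o(1))K/w$, we have $r=\Theta(\sqrt{K/\log K})$, and
$$\log\tbinom{K+1+r}{r}\le r\log\frac{e(K+1+r)}r=\big(\tfrac12+o(1)\big)r\log K=\Big(\frac\beta{\beta-\varepsilon}+o(1)\Big)w.$$
The factor $rK^{O(s)}$ is $2^{o(w)}$. Letting $\varepsilon\to0$ gives the claim. ∎

### 6.2 Vocabularies Without Long Repetitions

The vocabularies in Lemma 5 contain exponentially long repetitions. We now show that repetitions govern the price of simulation. Define $\mathrm{Sim}_1(K,E)$ like $\mathrm{Sim}_1(K)$, but considering only $E$-power-free vocabularies.

**Theorem 2.** *Uniformly for $K\ge2$ and $2\le E\le2^K$,*
$$\log\mathrm{Sim}_1(K,E)=\Theta\big(\log K+\sqrt{\log K\log E}\big).$$

*Proof.* For the upper bound, apply Lemma 6 with $s=14$ and $w=\lceil\sqrt{\lambda\log K}\rceil$. Let $r$ be the least multiple of 14 with $r\ge2D$. Then $D/r+7/s\le1$ and $r=O(1+\sqrt{\lambda/\log K})$. The bound follows from $\binom{K+1+r}{r}\le(K+2)^r$ and $\lambda=O(\log E)$.

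For the lower bound, $K$ two-character subwords over $2K$ distinct characters require $K$ merges. This settles the case $\log E\le C\log K$, for any constant $C$. So assume $\log E>C\log K$ with $C$ large, which also forces $K$ to be large. Use Construction 1 with
$$\lambda=\Big\lfloor\frac{\log E}8\Big\rfloor,\quad d=\Big\lfloor\frac\lambda2\Big\rfloor,\quad b=\Big\lfloor\frac K{3\lambda}\Big\rfloor,\quad w=\Big\lfloor\frac{\sqrt{\lambda\log K}}8\Big\rfloor,\quad r=\Big\lceil\frac{3w}{\log K}\Big\rceil.$$
This vocabulary takes at most $b(2\lambda+d)\le K$ merges, and its subwords are shorter than $E$. We have $bd\ge K/14$ and $2\log K\le w\le\lambda/8$. Further,
$$r\le\frac{4w}{\log K}\le\min\Big\{\sqrt K,\ \frac\lambda{16w}\Big\}.$$
Hence $\binom{bd}r\ge(\sqrt K/14)^r\ge K^{r/3}\ge2^w$. By Lemma 4, any $M\le2^w/K$ merges leave at least $\frac12\cdot\frac{3\lambda/8}{2w}>r$ subwords per string on average. So $\mathrm{Sim}_1(K,E)>2^w/K\ge2^{w/2}$. ∎

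The worst-case price is thus polynomial in $K$ exactly when $E$ is. In particular, exponentially long subwords cause only a polynomial blow-up if they contain no long repetitions.

## 7 Merge Order's Connection to Grammar Compression

A **straight-line program** (SLP) is an acyclic grammar, with one rule $X\to YZ$ per nonterminal, which derives a single string (Charikar et al., 2005). Whittington et al. (2025) point out that its rules correspond to merges. Let $g(\mathbf c)$ be the least number of rules in an SLP for $\mathbf c$. Equivalently, it is the least $K$ for which a hybrid tokeniser encodes $\mathbf c$ as one subword. Let $\mu(\mathbf c)$ be the same quantity for bottom-up tokenisers.

Clearly $g\le\mu$. As Baliga et al. (2026) note, merges need not be able to follow a given grammar, because they also fire where the grammar does not want them to. We show that no choice of merges repairs this at a constant-factor cost.

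**Theorem 3.** *There are arbitrarily long strings $\mathbf c$, over alphabets of size $O(\log|\mathbf c|)$, with*
$$\mu(\mathbf c)=\Omega\Big(g(\mathbf c)\,\frac{\log|\mathbf c|}{\log\log|\mathbf c|}\Big).$$

*Proof sketch.* The full proof is in App. B. We join the strings $a^{\theta2^j}$, for $j<d$, with distinct separators; this needs $O(d)$ rules. We then consider $\Omega(d/\log d)$ windows of binary digits. Most pairs of a string and a window need a merge matching those digits, and few pairs can share one. ∎

The closest earlier result is by Hucke et al. (2017). They prove the same ratio, over a binary alphabet, for one greedy algorithm, RePair. The idea of using runs whose lengths are cheap to add up but irregular in binary comes from their work. Theorem 3 applies to every merge sequence, including the optimal one. Baliga et al. (2026) also study the structure of merges on unary strings, for their hardness proofs, and Lemma 1 is in the same spirit.

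Theorem 1 can be read as a determinisation result: a hybrid tokeniser guesses where to apply its merges, while a bottom-up one has no choice. Determinising a $K$-state unary automaton also costs $2^{\Theta(\sqrt{K\log K})}$ (Chrobak, 1986). That exponent comes from least common multiples of cycle lengths, whereas ours comes from balancing $\binom Kr$ against $2^{K/r}$.

## 8 Conclusion

We showed that matching a $K$-merge hybrid tokeniser takes $2^{\Theta(\sqrt{K\log K})}$ bottom-up merges in the worst case. No training algorithm can remove this gap, as it comes from how merges are applied. Its superpolynomial part is due entirely to long repetitions, so our results do not predict a gap of this size on natural text.

We leave open the exact constant in Theorem 1, which lies between $1/2$ and $1/\sqrt2$. We also leave open the best polynomial for bounded $E$, and we prove no upper bound matching Theorem 3.

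## A Proof of Lemma 6

Put $\rho=r/s$. Call a concatenation of between 1 and $s$ subwords of $\mathcal S$ a **word**, and let $\mathcal W$ be the set of words. Words have three properties we will use.

- There are $K^{O(s)}$ of them, each of length at most $s2^K$.
- Every word of length at least two is a concatenation of two words.
- No word contains $x^{sE}$ for a non-empty $x$. Otherwise, one of its $s$ consecutive copies of $x^E$ would lie within a single subword.

Call a string **large** if it is not a substring of any word. Thus $x^{2^\lambda}$ is large for every non-empty $x$, and so is any string containing a large one.

We proceed in six steps. In ① and ②, we construct the main part of $\mathbf m$. In ③, we describe its effect on an arbitrary string, and in ④ we bound its size. In ⑤, we count the blocks it fails to compress fully. In ⑥, we complete $\mathbf m$ and count subwords.

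### Step ①. Merges for blocks

It is convenient to let each merge create a fresh **symbol**, which spells its product. We write $\|x\|$ for the length of the string spelled by $x$.

This does not change the model, by a standard argument (cf. Vieira et al., 2025). Delete all merges which fire on no string. If merge $i$ creates an occurrence of $x$ in some string, no merge so far has crossed the ends of that occurrence. The first $i$ merges, applied to the spelling of $x$ alone, therefore produce exactly $x$. A single symbol never changes again, so distinct symbols have distinct spellings. Replacing symbols with their spellings then gives an ordinary merge sequence with the same cuts on every string.

To **collapse** a list of symbol-strings, take them in turn and repeatedly add a merge for the first two symbols of what remains of the current one. Afterwards, each of them, taken in isolation, is a single symbol. The number of merges is at most their total length.

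An **$x$-block** is a maximal run of the symbol $x$. Given a finite set $\Lambda$ of lengths, the routine $\mathrm{Block}(x,\Lambda)$ has three stages.

1. With $x_0=x$, merge $\langle x_i,x_i\rangle$ into $x_{i+1}$, for $i=0,\dots,\lambda-1$. A block $x^\ell$ becomes $\lfloor\ell/2^\lambda\rfloor$ copies of the large symbol $x_\lambda$. These are followed by one $x_i$ for each non-zero binary digit $i$ of $\ell\bmod2^\lambda$, in decreasing order.
2. Split $\{0,\dots,\lambda-1\}$ into $D$ intervals of at most $w$ indices. For each interval, collapse all strictly decreasing strings over its symbols $x_i$.
3. For each $\ell\in\Lambda$, collapse what $x^\ell$ has become.

These merges involve only $x$ and fresh symbols, so they act on each $x$-block in isolation. They have the following effect.

> **(B)** An $x$-block of length $\ell\in\Lambda$ becomes one symbol, determined by $x$ and $\ell$. Every $x$-block becomes some large symbols followed by at most $D$ further symbols.

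The routine uses at most
$$\lambda+\lambda2^w+\sum_{\ell\in\Lambda}\big(\ell/2^\lambda+D\big)\tag{2}$$
merges.

### Step ②. The rounds

For each word we maintain a **core**, a symbol-string spelling a specified interval of that word. Initially, it is the whole word.

Each round splits every non-empty core into **groups**. The first and last groups, which may coincide, are dropped from the core, and the intervals they spell become **pieces** of the word. The other groups are **inner**. The round's merges turn each inner group into one symbol, and these symbols form the new core.

After $h$ rounds, a word is thus partitioned into its core and at most $2h$ pieces. Its **landmarks** are its two ends and the ends of its pieces. We alternate the following two rounds until all cores are empty.

**Block round.** The groups are the blocks of the core. Let $\Gamma$ be the set of numbers $y+\sigma+y'$, where:

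- each of $y,y'$ is a distance between two possibly equal landmarks of some word, including the landmarks created in this round;
- $\sigma$ is a sum of at most $r$ lengths of subwords of $\mathcal S$, with repetition allowed.

For each symbol $x$ occurring in a core, append $\mathrm{Block}(x,\Lambda_x)$. Here $\Lambda_x$ consists of the lengths of all inner $x$-groups, together with every positive $\ell<\rho2^\lambda+2D$ satisfying
$$\gamma\le\ell\,\|x\|\le\gamma+2D\|x\|\quad\text{for some }\gamma\in\Gamma.\tag{3}$$
Routines for different symbols do not interact. Adjacent symbols in each new core are distinct, since they come from different routines.

**Pair round.** Label each symbol occurring in a core *left* or *right*. For each pair $xy$ occurring in a core with $x$ left and $y$ right, append the merge $\langle x,y\rangle$. Occurrences of these pairs cannot overlap. The groups are these occurrences and the remaining single symbols.

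Under uniformly random labels, each adjacent pair in a core is merged with probability $1/4$. Each non-empty core also loses at least one group. We can therefore choose labels which shrink the total length of the cores to at most $3/4$ of its value. The number of rounds is then
$$H=O\big(\log(|\mathcal W|\,s\,2^K)\big)=O(K+s\log K).$$

### Step ③. The effect on an arbitrary string

Let $\mathbf c=W_1\cdots W_z$ be any concatenation of words, which we call its **chunks**. Each chunk brings its core, pieces and landmarks to its position in $\mathbf c$.

Apply the rounds to $\mathbf c$. An $x$-block present at the start of a block round is **bad** if $x$ then occurs in some word's core and the block's length is not in $\Lambda_x$. We regard bad blocks as intervals of $\mathbf c$.

**Claim 1.** *After each round:*

*(i) each chunk's core appears, symbol for symbol and at its position, in the current tokenisation of $\mathbf c$;*

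*(ii) each piece has at most $D$ cuts strictly inside it, and each such cut lies strictly inside a bad block.*

*Proof.* We use induction on the rounds. Old pieces continue to satisfy (ii), since merges only delete cuts.

In a pair round, every two-symbol group is merged, so new pieces have no cuts inside them. An inner one-symbol group has both its neighbours in the core, and is merged with neither. This gives (i).

In a block round, an inner group is a block of $\mathbf c$ whose length is listed, so (B) gives (i). A dropped group lies within a block of $\mathbf c$. If this block is not bad, it becomes one symbol. If it is bad, any two consecutive cuts strictly inside the piece delimit a symbol which is neither large nor the block's last. By (B), there are at most $D-1$ such symbols, and hence at most $D$ such cuts. ∎

### Step ④. The number of merges

**Claim 2.** *At the start of each round, the cores contain $K^{O(s)}$ distinct symbols, adjacent pairs and inner blocks.*

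*Proof.* For each word $W$ of length at least two, fix a split $W=UV$ into words. Apply Claim 1 to $\mathbf c=W$, viewed both as one chunk and as two. Call a cut of $W$ *new* if it is not strictly inside the core of $U$ or of $V$. A new cut is a landmark of $U$ or $V$, or lies inside one of their pieces. So there are $O(HD)$ new cuts.

Given an adjacent pair, take a shortest word whose core contains it. The cut between its two symbols is new, as otherwise the pair would occur in the core of $U$ or $V$.

Similarly, given $x^\ell$, take a shortest word whose core has it as an inner block. Some cut inside or at an end of this block is new. Otherwise, the block and both its neighbours would lie in the core of $U$, or in that of $V$.

There are thus $O(|\mathcal W|HD)$ distinct pairs and inner blocks. Every symbol in a core either starts a pair or ends that core. Finally, $D\le\lambda=O(K+\log s)$. ∎

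By Claim 2, a pair round uses $K^{O(s)}$ merges. For block rounds, note that subwords of $\mathcal S$ have at most $K+1$ distinct lengths, so
$$|\Gamma|\le\big(|\mathcal W|(2H+2)^2\big)^2\tbinom{K+1+r}{r}.$$
Each $\gamma\in\Gamma$ contributes at most $2D+1$ lengths to $\Lambda_x$. Inner groups are not large, so every $\ell\in\Lambda_x$ is below $\rho2^\lambda+2D$. Summing Eq. (2) over all symbols and rounds gives at most $rK^{O(s)}\big(2^w+\binom{K+1+r}r\big)$ merges.

### Step ⑤. There are few bad blocks

Since $0\in\Gamma$, a bad block has more than $2D$ symbols. Its **middle** is the open interval left after removing its first $D$ and last $D$ symbols.

**Claim 3.** *The middle of a bad block contains at least $\rho$ boundaries between chunks.*

*Proof.* Let the block be $x^\ell$, spanning $[p,q]$. If $\ell\ge\rho2^\lambda+2D$, its middle covers $\rho$ consecutive copies of $x^{2^\lambda}$. Each is large, and so has a chunk boundary strictly inside it. We may thus assume $\ell<\rho2^\lambda+2D$.

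We first find a landmark in $[p,p+D\|x\|]$, counting those created in this round. If $p$ was already a landmark, we are done. Otherwise, at the start of the round, one of two cases holds.

- Position $p$ is strictly inside a core. Then a group starts at $p$. This group is not inner, since the block is bad. It is therefore the last group, and $p$ becomes a landmark.
- Position $p$ is strictly inside a piece. By Claim 1, the $D+1$ cuts $p,p+\|x\|,\dots,p+D\|x\|$ cannot all be strictly inside it. The piece's right end is the desired landmark.

Symmetrically, there is a landmark in $[q-D\|x\|,q]$.

Let $p'$ be the last landmark in the first of these intervals, and $q'$ the first landmark in the second. Chunk boundaries are landmarks, so all those strictly between $p'$ and $q'$ lie in the middle. Suppose there are fewer than $\rho$ of them. Then $[p',q']$ consists of fewer than $\rho$ whole chunks and at most two intervals between landmarks of a single chunk. So $\gamma=q'-p'$ is in $\Gamma$ and satisfies Eq. (3). This gives $\ell\in\Lambda_x$, a contradiction. ∎

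Let $B$ be the number of bad blocks, over all rounds, which are maximal under inclusion of intervals.

**Claim 4.** $B\le(z-1)/\rho$.

*Proof.* By Claim 3, it suffices to show that distinct maximal bad blocks have disjoint middles. This is clear for blocks from the same round. Suppose then that $J$ overlaps a block $J'$ from a later round. Neither contains the other, so $J$ covers an initial or final part of $J'$.

By (B), after the round of $J$, all but at most $D$ of the cuts strictly inside $J$ separate two large symbols. They continue to do so for as long as they remain cuts. The symbol repeated in $J'$ occurs in a core, so it is not large. Hence at most $D$ cuts of $J'$, counting its ends, lie strictly inside $J$. It follows that $J$ does not reach the middle of $J'$. ∎

### Step ⑥. The final merges

Convert the merges built so far into ordinary ones, as in Step ①. For every word $W$ and all landmarks $p<p'<p''$ of $W$, form the merge $\langle W[p,p'],W[p',p'']\rangle$. Append these $K^{O(s)}$ merges in order of non-decreasing product length. This completes $\mathbf m$, within the stated size.

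**Claim 5.** *In $\mathrm{tok}_\uparrow[\mathbf m](\mathbf c)$, no three consecutive cuts are landmarks of the same chunk.*

*Proof.* Otherwise, they delimit subwords $x,y$ for which $\langle x,y\rangle$ was just appended. This merge and all later ones have products longer than both $x$ and $y$. So $x,y$ were already adjacent when it was applied, and both were left untouched. This is impossible. ∎

Now let $t=|\mathrm{tok}_\diamond[\mathcal S](\mathbf c)|\ge1$, and group this tokenisation into $z=\lceil t/s\rceil$ chunks. Mark the $z-1$ chunk boundaries and the ends of the $B$ maximal bad blocks. The marks split $\mathbf c$ into at most $z+2B$ segments. Each subword of $\mathrm{tok}_\uparrow[\mathbf m](\mathbf c)$ is of one of three kinds.

1. It has a mark strictly inside it. There are at most $z-1+2B$ such subwords.
2. It lies in a segment contained in a maximal bad block. It then lies within a chunk, and is not large. By (B), there are at most $DB$ such subwords.
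3. It lies in any other segment. No point of that segment is strictly inside a bad block, and all cores are now empty. By Claim 1, all cuts in the segment are landmarks of one chunk. By Claim 5, the segment contains at most one subword. There are thus at most $z+2B$ such subwords.

The total is at most $DB+4B+2z-1$. If $z=1$, then $B=0$ and this equals 1. Otherwise, Claim 4 and $z-1\le t/s$ bound it by
$$\frac{D(z-1)}\rho+7(z-1)\le\Big(\frac Dr+\frac7s\Big)t.\qquad∎$$

## B Proof of Theorem 3

Let $d$ be large, $\lambda=3d$ and $w=\lceil\log(2d^2)\rceil$. For $\theta\in[2^\lambda,2^{\lambda+1})$ and distinct separators $\#_0,\dots,\#_{d-1}$, let
$$\mathbf c=\#_0\,a^{\theta}\,\#_1\,a^{2\theta}\cdots\#_{d-1}\,a^{2^{d-1}\theta}.$$
Then $\log|\mathbf c|=\Theta(d)$, and the binary method gives $g(\mathbf c)=O(d)$.

Let $U$ be the set of multiples of $3w$ in $(d+w,\lambda]$, and put $P=d|U|=\Theta(d^2/\log d)$. Consider triples made of some $u\in U$ and an ordered pair of the $d$ runs whose lengths $(u,w-1)$-collide. By Lemma 3, with $b=r=1$, their expected number is at most $|U|(d+d^22^{2-w})\le2P$. Fix a $\theta$ with at most $2P$ such triples.

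Suppose that $M<P/8$ merges compress $\mathbf c$ to one subword. Note that $2M\le2^w$. We derive a contradiction in four steps, which proves $\mu(\mathbf c)=\Omega(d^2/\log d)$. Call a merge **private** if its product contains a separator. A private merge fires at most once.

**Step ①. Lemma 1 inside a longer string.** Fix a run of length $n$, and number its positions $0,\dots,n$. We track a head of $q$ subwords of length $2^j$, now starting at an offset $o$. Initially, $o=j=0$ and $q=n$. While the head is non-empty, the subword to its left contains a separator, and we update it as follows.

- The merge $\langle a^{2^j},a^{2^j}\rangle$ pairs up the head from $o$. We replace $(j,q)$ with $(j+1,\lfloor q/2\rfloor)$.
- Any other merge affects at most the head's first and last subwords. If it joins the first to its left neighbour, it is private; we remove that subword from the head and add $2^j$ to $o$. In either case, we then remove the head's last subword, if any remains.

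We stop updating once the head is empty. No cut of the run remains to the left of $o$, and each update moves the head's end left by $0$ or $2^j$.

Let $o^*$ be the final offset. Since $j$ never decreases, we always have $o\equiv o^*\pmod{2^j}$. The induction in Lemma 1 therefore shows that, at all times:

- head subwords start at positions congruent to $o^*$ modulo $2^j$;
- each cut $p$ of the run at or after the head's end satisfies, for some $i$,
$$p\equiv o^*\pmod{2^i}\quad\text{and}\quad n-p\le M2^i.\tag{4}$$

As before, a subword within the run of length at least $M2^u$ starts at a position congruent to $o^*$ modulo $2^u$.

**Step ②. Assigning a merge to each run and window.** For $u\in U$, the run's **zone** consists of its positions $p$ with $2^{u-w}\le n-p<2^{u+w}$. The zone is non-empty, and all its cuts are eventually deleted. Assign to the pair (run, $u$) the first merge after which none remains.

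Call this pair **spoilt** if its merge is private, or if $o^*$ has a non-zero binary digit at a position in $[u-w,u)$. Zones are disjoint and a private merge deletes at most one cut, so at most $M$ pairs are spoilt in the first way. The offsets of all runs together are sums of at most $M$ powers of two, and so have at most $M$ non-zero digits. At most $M$ pairs are thus spoilt in the second way. This leaves at least $P-2M>P/2$ unspoilt pairs.

For an unspoilt pair, the assigned merge joins subwords $[p',p]$ and $[p,p'']$ of the run, with $p$ in the zone. The cuts $p'$ and $p''$ survive this merge, so $n-p'\ge2^{u+w}$ and $n-p''<2^{u-w}$. The product thus has length $\tau\ge(2^w-1)2^u\ge M2^u$, and Step ① gives $p'\equiv o^*\pmod{2^u}$. Since $n-\tau=p'+(n-p'')$ and $o^*\bmod2^u<2^{u-w}$, we obtain
$$(n-\tau)\bmod2^u<2^{u-w+1}.\tag{5}$$

**Step ③. The merge determines the window.** For an unspoilt pair, we claim that the length of the merge's right part satisfies
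$$2^{u-2w}\le p''-p<2^{u+w}.$$
The upper bound holds because $p$ is in the zone. For the lower bound, consider the moment before the merge. There are three cases.

- If $[p,p'']$ is in the head, then so is $[p',p]$, as it contains no separator. Hence $p''-p=\tau/2\ge2^u$.
- If $n-p''\le2^{u-w-1}$, then $p''-p\ge2^{u-w-1}$.
- Otherwise, Eq. (4) applies to both $p$ and $p''$. Each is congruent to $o^*$ modulo a power of two which is at least $2^{u-w-1}/M\ge2^{u-2w}$. Their difference is therefore at least $2^{u-2w}$.

These ranges are disjoint for distinct $u\in U$. So unspoilt pairs assigned the same merge have the same $u$.

**Step ④. Counting.** By Step ③ and Eq. (5), every ordered pair of unspoilt pairs with the same merge gives a distinct colliding triple. By the Cauchy–Schwarz inequality, there are more than $(P/2)^2/M>2P$ of these. This contradicts the choice of $\theta$. ∎
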